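\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[round]{natbib}

\newcommand{\indic}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}

\begin{document}

\title{Bias and variance of the empirical tail dependence coefficient: \\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given of the formulas of Garcin and Nicolas for the asymptotic bias and variance of the nonparametric estimator of the tail dependence coefficient. It uses a counting inequality, a variance bound, and a finite grid, in place of the theory of empirical processes. The copula only needs to be differentiable at the threshold. We also show that the decomposition of the mean squared error, when written as an equality, requires a remainder $o(n^{-1/2})$ in the bias, and that this exponent is optimal.
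\end{abstract}

\section{Introduction}

In finance or in hydrology, the most damaging situations are often those in which several variables are extreme together. The tail dependence coefficient (TDC), which goes back to \cite{Sibuya} and \cite{Joe}, summarizes this risk in one number. Its usual nonparametric estimator counts the observations whose two ranks both lie beyond a threshold \citep{FJS,SS}. A severe threshold leaves few observations, whereas a mild one lets in the center of the distribution. To make this trade-off quantitative, \cite{GN} derived the asymptotic variance and bias of the estimator at a fixed threshold. This result, their Theorem~1, underlies their selection rules, which minimize an asymptotic mean squared error (MSE).

Although the statement concerns two moments of a single count, its proof goes through function spaces. It first invokes the weak convergence of the empirical copula process. \cite{FRW} deduce this convergence from Donsker's theorem and the functional delta method, while \cite{Segers} uses asymptotic equicontinuity and the Bahadur--Kiefer theorem. Since weak convergence does not control moments, a second stage establishes uniform integrability. It combines a maximal inequality for empirical processes \citep[Theorem 2.14.1]{VW} with moments of order statistics. The related expressions of \cite{GKO} also start from an approximation of the empirical copula process. Limit distributions for such counts are older, see \cite{Blomqvist} and \cite{BGCG}, but we know of no elementary proof of the convergence of their moments under a first-order condition on the copula.

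We give such a proof here. We show directly that the estimator is close, in mean square, to an average of independent variables, so that both stages above become unnecessary. The only probabilistic input is the second and fourth moments of a sum of independent bounded variables. The ingredients have classical sources. Comparing a random threshold with deterministic ones at distance of order $n^{-1/2}$, and bounding the increments by their variance, is the idea of \cite{Ghosh} for sample quantiles. Reducing all shifts to a finite grid is familiar from the asymptotic linearity of rank statistics \citep{Jureckova}. Our counting inequality is the sample version of the Lipschitz bound of a joint distribution by its margins \citep{Nelsen}. What we add is the remark that this inequality holds on the whole sample space, however far the random threshold falls from the grid. The argument therefore yields convergence in mean square at no extra cost.

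Section~2 sets the notation. Section~3 states the results for the lower tail, the upper tail, and averages of estimators. Section~4 explains why the bias must carry a remainder, which the original statement omits. Section~5 closes with a discussion, and the appendices contain all the proofs.

\section{The TDC and its estimator}

Let $(X_j,Y_j)$, $1\leq j\leq n$, be independent copies of a pair with continuous margins $F_X$, $F_Y$ and copula $C$. The pairs $(U_j,V_j)=(F_X(X_j),F_Y(Y_j))$ then have uniform margins and distribution function $C$. With $\delta(u)=C(u,u)$, the lower and upper TDCs are
$$\lambda_L=\lim_{u\to0^+}\frac{\delta(u)}{u}=\delta'(0),\qquad \lambda_U=\lim_{u\to1^-}\frac{1-2u+\delta(u)}{1-u}=2-\delta'(1).$$
Each limit is assumed to exist whenever it appears in a formula.

Denoting by $\widehat F_{X,n}$ and $\widehat F_{Y,n}$ the empirical margins, the empirical copula is
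$$\widehat C_n(u,v)=\frac1n\sum_{j=1}^n\indic\{\widehat F_{X,n}(X_j)\leq u,\ \widehat F_{Y,n}(Y_j)\leq v\}.$$
For an integer $1\leq i<n$, the two TDCs are estimated by
$$\widehat\lambda_{L,n}\left(\frac in\right)=\frac{\widehat C_n(i/n,i/n)}{i/n},\qquad \widehat\lambda_{U,n}\left(\frac in\right)=\frac{1-2i/n+\widehat C_n(i/n,i/n)}{1-i/n}.$$

When $C$ is differentiable at $(\alpha,\alpha)$, we write $h_1(\alpha)$ and $h_2(\alpha)$ for its two partial derivatives at this point. They lie in $[0,1]$, because a copula is nondecreasing and $1$-Lipschitz in each argument. We also set
$$\varphi_\alpha(u,v)=\indic\{u\leq\alpha,v\leq\alpha\}-h_1(\alpha)\indic\{u\leq\alpha\}-h_2(\alpha)\indic\{v\leq\alpha\}$$
and
$$L_n(\alpha)=\frac1{\sqrt n}\sum_{j=1}^n\big(\varphi_\alpha(U_j,V_j)-\E[\varphi_\alpha(U_j,V_j)]\big).$$
This sum is the usual linear term of the empirical copula \citep[equation (3.2)]{Segers}. It is centered, and its variance does not depend on $n$.

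\section{Bias and variance of the estimators}

\subsection{Lower tail}

\cite{GN} assume that $C$ has continuous partial derivatives and that $i(n)=\alpha n$. Both assumptions are particular cases of those below.

\begin{thm}\label{th:lower}
Let $\alpha\in(0,1)$ and $i(n)=\lfloor\alpha n\rfloor$, and suppose that $C$ is differentiable at $(\alpha,\alpha)$. Then
\begin{equation}\label{eq:second}
\lim_{n\to\infty}n\,\E\left[\left(\widehat\lambda_{L,n}\left(\frac{i(n)}n\right)-\frac{\delta(\alpha)}\alpha\right)^2\right]=\frac{\sigma^2(\alpha)}{\alpha^2},
\end{equation}
where
\begin{equation}\label{eq:sigma}
\begin{aligned}
\sigma^2(\alpha)={}&\delta(\alpha)(1-\delta(\alpha))+2h_1(\alpha)h_2(\alpha)(\delta(\alpha)-\alpha^2)\\
&+(1-\alpha)\left[\alpha\left(h_1(\alpha)^2+h_2(\alpha)^2\right)-2\delta(\alpha)(h_1(\alpha)+h_2(\alpha))\right].
\end{aligned}
\end{equation}
Moreover, if $V_{L,n}(\alpha)$ denotes the variance of the estimator and $\delta(\alpha)/\alpha+r_n$ its mean, then
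\begin{equation}\label{eq:mse}
\E\left[\left(\widehat\lambda_{L,n}\left(\frac{i(n)}n\right)-\lambda_L\right)^2\right]=V_{L,n}(\alpha)+\left(\frac{\delta(\alpha)}\alpha-\delta'(0)+r_n\right)^2,
\end{equation}
with
$$\lim_{n\to\infty}nV_{L,n}(\alpha)=\frac{\sigma^2(\alpha)}{\alpha^2}\qquad\text{and}\qquad r_n=o(n^{-1/2}).$$
\end{thm}

Appendix~\ref{sec:proofLower} contains the proof, whose idea is as follows. The estimator counts the points $(U_j,V_j)$ in a rectangle whose corner depends on the data. If we move this corner to a deterministic position, the count changes by at most the change in the two marginal counts. For a deterministic corner, all three counts are binomial and easy to expand. It remains to try finitely many corners and to keep, for each sample, the best one.

The asymptotic variance $\sigma^2(\alpha)/(n\alpha^2)$ and the asymptotic squared bias $(\delta(\alpha)/\alpha-\delta'(0))^2$ are those of \cite{GN}, and \eqref{eq:second} is the limit that their proof establishes. Their statement displays equation~\eqref{eq:mse} without $r_n$. We return to this difference in Section~\ref{sec:remainder}.

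\subsection{Upper tail}

At a given threshold, the upper estimator is an affine function of the lower one. We thus recover the variance and bias in Theorem~2 of \cite{GN}.

\begin{thm}\label{th:upper}
Under the assumptions of Theorem~\ref{th:lower},
$$\E\left[\left(\widehat\lambda_{U,n}\left(\frac{i(n)}n\right)-\lambda_U\right)^2\right]=V_{U,n}(\alpha)+\left(\frac{1-2\alpha+\delta(\alpha)}{1-\alpha}-2+\delta'(1)+o(n^{-1/2})\right)^2,$$
where the variance $V_{U,n}(\alpha)$ of the estimator satisfies $nV_{U,n}(\alpha)\to\sigma^2(\alpha)/(1-\alpha)^2$.
\end{thm}

This is proved in Appendix~\ref{sec:proofOthers}.

\subsection{Average of estimators}

Approximations in mean square can be added. The case of several thresholds, treated in Theorem~3 of \cite{GN}, therefore needs no joint limit theorem.

\begin{thm}\label{th:average}
Let $\alpha_1,\dots,\alpha_m\in(0,1)$, and suppose that $C$ is differentiable at each $(\alpha_k,\alpha_k)$. The estimator $\widehat\Lambda_{L,n}=\frac1m\sum_{k=1}^m\widehat\lambda_{L,n}(\lfloor\alpha_kn\rfloor/n)$ satisfies
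$$\E\left[\left(\widehat\Lambda_{L,n}-\lambda_L\right)^2\right]=V^\Lambda_{L,n}+\left(\frac1m\sum_{k=1}^m\frac{\delta(\alpha_k)}{\alpha_k}-\delta'(0)+o(n^{-1/2})\right)^2,$$
where its variance $V^\Lambda_{L,n}$ is such that
$$\lim_{n\to\infty}nV^\Lambda_{L,n}=\frac1{m^2}\sum_{k,l=1}^m\frac{\mathcal K(\alpha_k,\alpha_l)}{\alpha_k\alpha_l}$$
and, with $u\wedge v=\min(u,v)$,
$$\begin{aligned}
\mathcal K(u,v)={}&\delta(u\wedge v)-\delta(u)\delta(v)+(h_1(u)h_1(v)+h_2(u)h_2(v))((u\wedge v)-uv)\\
&-h_1(v)(C(u\wedge v,u)-v\delta(u))-h_2(v)(C(u,u\wedge v)-v\delta(u))\\
&-h_1(u)(C(u\wedge v,v)-u\delta(v))-h_2(u)(C(v,u\wedge v)-u\delta(v))\\
&+h_1(u)h_2(v)(C(u,v)-uv)+h_1(v)h_2(u)(C(v,u)-uv).
\end{aligned}$$
\end{thm}

Appendix~\ref{sec:proofOthers} also covers this result.

\section{The remainder in the bias}\label{sec:remainder}

Let $b=\delta(\alpha)/\alpha-\delta'(0)$, and let $\operatorname{MSE}_n$ be the left-hand side of equation~\eqref{eq:mse}. \cite{GN} interpret and use their theorem as giving an asymptotic variance and an asymptotic squared bias. Theorem~\ref{th:lower} proves it in full in this sense. Read as an exact equality, however, their display would also say that $n(\operatorname{MSE}_n-b^2)$ tends to $\sigma^2(\alpha)/\alpha^2$. By Theorem~\ref{th:lower},
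\begin{equation}\label{eq:cross}
n\left(\operatorname{MSE}_n-b^2\right)=\frac{\sigma^2(\alpha)}{\alpha^2}+2b\,nr_n+o(1).
\end{equation}
This literal reading is thus correct if and only if $b\,nr_n\to0$. The original proof does not examine this cross term, which can in fact diverge under the original assumptions.

\begin{pro}\label{pro:example}
Let $1<p<2$ and $g(u)=(1-|2u-1|^p)/(2p)$. Then $C(u,v)=uv+g(u)g(v)$ is a copula with continuous partial derivatives on $[0,1]^2$. For $\alpha=1/2$, there is $c>0$ such that $r_n\leq-cn^{-p/2}$ for all large even $n$, and $n(\operatorname{MSE}_n-b^2)\to-\infty$ along even $n$.
\end{pro}

The calculation is in Appendix~\ref{sec:proofExample}, and none of the three theorems depends on it. It shows that $r_n$ cannot be removed from equation~\eqref{eq:mse}. Since $p$ may be arbitrarily close to $1$, it also shows that $o(n^{-1/2})$ cannot be replaced by $\mathcal O(n^{-\gamma})$ for any $\gamma>1/2$.

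\section{Discussion and conclusion}

We have obtained the asymptotic bias and variance of three TDC estimators from one elementary approximation in mean square. The proof uses neither weak convergence, nor a maximal inequality, nor the distribution of sample quantiles.

Its local assumption is also useful in itself. Continuity of the partial derivatives on the closed unit square, as required by \cite{FRW}, rules out tail dependence, and the refinement of \citet[Example 1.1 and Proposition 3.1]{Segers} is needed to lift this restriction. Differentiability at $(\alpha,\alpha)$ holds at once for the Clayton and Gumbel copulas used in the selection rules of \cite{GN}.

As in that work, the threshold $\alpha$ is fixed. Thresholds that tend to zero with $n$ form a different regime, for which we refer to \cite{SS} and to the non-asymptotic linearizations of \cite{BCEV}.

\appendix

\section{Proof of Theorem~\ref{th:lower}}\label{sec:proofLower}

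\begin{proof}
We write $i=i(n)$ and $\widehat\lambda=\widehat\lambda_{L,n}(i/n)$, and we drop the argument $\alpha$ from $\delta$, $h_1$, $h_2$, and $L_n$. Let $\|\cdot\|$ be the $L^2$ norm, and let $o_2(1)$ stand for random variables whose norm tends to zero. We set
$$C_n(u,v)=\frac1n\sum_{j=1}^n\indic\{U_j\leq u,V_j\leq v\},\qquad Z_n=\sqrt n(C_n-C),$$
as well as $\xi_n=Z_n(\alpha,1)$ and $\eta_n=Z_n(1,\alpha)$, so that $L_n=Z_n(\alpha,\alpha)-h_1\xi_n-h_2\eta_n$. We claim that
\begin{equation}\label{eq:lin}
R_n:=\sqrt n\,(\alpha\widehat\lambda-\delta)-L_n=o_2(1).
\end{equation}

\emph{Counting.} Almost surely, there are no ties, and the $X_j$ are ordered like the $U_j$. The set of the $i$ indices with the smallest $U_j$ and the set $\{j:U_j\leq u\}$ are nested, so they differ by $|nC_n(u,1)-i|$ elements. The same holds for the second coordinate. An index counted in only one of $\widehat C_n(i/n,i/n)$ and $C_n(u,v)$ belongs to one of these two differences. Hence, for all $u,v\in[0,1]$,
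$$\left|\tfrac in\widehat\lambda-C_n(u,v)\right|\leq\left|C_n(u,1)-\tfrac in\right|+\left|C_n(1,v)-\tfrac in\right|.$$
Since $|i/n-\alpha|\leq1/n$ and $0\leq\widehat\lambda\leq1$, we get
\begin{equation}\label{eq:count}
|\alpha\widehat\lambda-C_n(u,v)|\leq|C_n(u,1)-\alpha|+|C_n(1,v)-\alpha|+3/n.
\end{equation}

\emph{A fixed shift.} The increment $Z_n(u,v)-Z_n(u',v')$ is centered and has the same variance as $\indic\{U_1\leq u,V_1\leq v\}-\indic\{U_1\leq u',V_1\leq v'\}$. These two indicators differ with probability at most $|u-u'|+|v-v'|$, so
\begin{equation}\label{eq:incr}
\|Z_n(u,v)-Z_n(u',v')\|^2\leq|u-u'|+|v-v'|.
\end{equation}
Fix two real numbers $s,t$. Let $u_n=\alpha-s/\sqrt n$ and $v_n=\alpha-t/\sqrt n$, which lie in $[0,1]$ for large $n$. By inequality~\eqref{eq:incr} and the differentiability of $C$ at $(\alpha,\alpha)$,
\begin{align*}
\sqrt n\,(C_n(u_n,1)-\alpha)&=\xi_n-s+o_2(1),\\
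\sqrt n\,(C_n(1,v_n)-\alpha)&=\eta_n-t+o_2(1),\\
\sqrt n\,(C_n(u_n,v_n)-\delta)&=Z_n(\alpha,\alpha)-h_1s-h_2t+o_2(1).
\end{align*}
The third line gives
$$R_n=\sqrt n\,(\alpha\widehat\lambda-C_n(u_n,v_n))+h_1(\xi_n-s)+h_2(\eta_n-t)+o_2(1).$$
We bound the first term using inequality~\eqref{eq:count} and the first two lines. As $h_1,h_2\in[0,1]$, this yields, almost surely,
\begin{equation}\label{eq:shift}
|R_n|\leq2|\xi_n-s|+2|\eta_n-t|+\varepsilon_n(s,t),
\end{equation}
where $\varepsilon_n(s,t)\geq0$ and $\|\varepsilon_n(s,t)\|\to0$ for each fixed $(s,t)$.

\emph{A finite grid.} Fix an integer $M\geq1$, and let $G$ be the set of multiples of $1/M$ in $[-M,M]$. Every real $x$ is within $(1+x^2)/M$ of $G$: the distance is at most $1/M$ if $|x|\leq M$, and at most $|x|\leq x^2/M$ otherwise. For large $n$, inequality~\eqref{eq:shift} holds simultaneously for all $s,t\in G$. Taking, for each sample, the points of $G$ nearest to $\xi_n$ and $\eta_n$, we obtain
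$$|R_n|\leq\frac2M\left(2+\xi_n^2+\eta_n^2\right)+\sum_{s,t\in G}\varepsilon_n(s,t).$$
Now $\sqrt n\,\xi_n$ is a sum of $n$ independent centered variables bounded by $1$. Therefore $\E[\xi_n^4]\leq(n+3n(n-1))/n^2\leq3$, so $\|\xi_n^2\|\leq2$, and likewise $\|\eta_n^2\|\leq2$. Since $G$ is finite and does not depend on $n$, it follows that $\limsup_n\|R_n\|\leq12/M$. As $M$ is arbitrary, claim~\eqref{eq:lin} is proved.

\emph{Moments.} Let $I=\indic\{U_1\leq\alpha\}$ and $J=\indic\{V_1\leq\alpha\}$. We have
\begin{gather*}
\Var(IJ)=\delta(1-\delta),\qquad\Var(I)=\Var(J)=\alpha(1-\alpha),\\
\Cov(IJ,I)=\Cov(IJ,J)=\delta(1-\alpha),\qquad\Cov(I,J)=\delta-\alpha^2.
\end{gather*}
Thus $\|L_n\|^2=\Var(IJ-h_1I-h_2J)$ equals $\sigma^2(\alpha)$, as given in equation~\eqref{eq:sigma}, for every $n$. Since $\E[L_n]=0$, claim~\eqref{eq:lin} shows that $T_n=\sqrt n(\widehat\lambda-\delta/\alpha)=(L_n+R_n)/\alpha$ satisfies
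$$\E[T_n]\to0\qquad\text{and}\qquad\E[T_n^2]\to\sigma^2(\alpha)/\alpha^2.$$
The first limit says that $\sqrt n\,r_n\to0$, and the second is equation~\eqref{eq:second}. Together, they give $nV_{L,n}(\alpha)=\Var(T_n)\to\sigma^2(\alpha)/\alpha^2$. Finally, equation~\eqref{eq:mse} is the identity $\E[(\widehat\lambda-\lambda_L)^2]=\Var(\widehat\lambda)+(\E[\widehat\lambda]-\lambda_L)^2$.
\end{proof}

\section{Proof of Theorems~\ref{th:upper} and~\ref{th:average}}\label{sec:proofOthers}

\begin{proof}
We keep the notation of Appendix~\ref{sec:proofLower}. The estimator $\widehat\lambda_{U,n}(i/n)$ differs from $(1-2\alpha+\alpha\widehat\lambda)/(1-\alpha)$ by at most a deterministic $\mathcal O(1/n)$. Equation~\eqref{eq:lin}, which does not involve $\lambda_L$, thus gives
$$\sqrt n\left(\widehat\lambda_{U,n}\left(\frac in\right)-\frac{1-2\alpha+\delta(\alpha)}{1-\alpha}\right)=\frac{L_n(\alpha)}{1-\alpha}+o_2(1).$$
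Applied at each $\alpha_k$, it also gives
$$\sqrt n\left(\widehat\Lambda_{L,n}-\frac1m\sum_{k=1}^m\frac{\delta(\alpha_k)}{\alpha_k}\right)=\frac1m\sum_{k=1}^m\frac{L_n(\alpha_k)}{\alpha_k}+o_2(1).$$
In each display, the mean tends to zero and the variance tends to that of the linear term, which does not depend on $n$. This proves Theorem~\ref{th:upper}. For Theorem~\ref{th:average}, we expand $\Cov(L_n(u),L_n(v))=\Cov(\varphi_u(U_1,V_1),\varphi_v(U_1,V_1))$ by bilinearity. The covariance of $\indic\{U_1\leq x,V_1\leq y\}$ and $\indic\{U_1\leq x',V_1\leq y'\}$ is $C(x\wedge x',y\wedge y')-C(x,y)C(x',y')$, so the nine resulting terms are those of $\mathcal K(u,v)$.
\end{proof}

\section{Proof of Proposition~\ref{pro:example}}\label{sec:proofExample}

\begin{proof}
The function $g$ is continuously differentiable, with $g(0)=g(1)=0$ and $|g'|\leq1$. Hence $C$ is a copula, of density $1+g'(u)g'(v)\geq0$, and its partial derivatives are continuous on $[0,1]^2$. From $0\leq g(u)\leq u$, we get $\delta(u)\leq2u^2$ and $\delta'(0)=0$. Moreover, $\delta(1/2)=1/4+1/(4p^2)$, so $b>0$.

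Let $n=2k$. Let $S$ be the $k$-th smallest of $U_2,\dots,U_n$, and $T$ the $k$-th smallest of $V_2,\dots,V_n$. Almost surely, both ranks of the first observation are at most $k$ if and only if $U_1\leq S$ and $V_1\leq T$. By exchangeability and independence,
$$\E[\widehat C_n(1/2,1/2)]=\E[C(S,T)]=\E[ST]+\E[g(S)g(T)].$$
Both $S$ and $T$ have the $\operatorname{Beta}(k,k)$ distribution. With $W=2S-1$, the variable $W^2$ therefore has the $\operatorname{Beta}(1/2,k)$ distribution, and
$$\E[W]=0,\qquad\E[W^2]=\frac1{n+1},\qquad\E[W^4]=\frac3{(n+1)(n+3)}.$$
The inequalities of Jensen and H\"older give
$$\E[|W|^p]\geq\E[|W|]^p\geq\left(\frac{\E[W^2]^3}{\E[W^4]}\right)^{p/2}\geq(3(n+1))^{-p/2}.$$
Using $ST\leq(S^2+T^2)/2$ and $0\leq g\leq1/(2p)$, we also have
$$\E[ST]\leq\frac14+\frac1{4(n+1)},\qquad\E[g(S)g(T)]\leq\frac{1-\E[|W|^p]}{4p^2}.$$
Consequently,
$$r_n=2\left(\E[C(S,T)]-\delta(1/2)\right)\leq\frac1{2(n+1)}-\frac{(3(n+1))^{-p/2}}{2p^2}.$$
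Since $p<2$, this is at most $-cn^{-p/2}$ for some $c>0$ and all large even $n$. In particular $nr_n\to-\infty$, and the last assertion follows from equation~\eqref{eq:cross}.
\end{proof}

\end{document}
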